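# The Price of Predictable Power in Large-scale Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot study yields $p$ z-scores, and a follow-up study will use $n$ times as many samples. Sarkar (2010) showed that the positive rate of the follow-up z-test can be predicted with mean squared error about $p^{-1/n}$, which is slow even for moderate $n$. The follow-up test, however, is the experimenter's choice. We ask how much efficiency must be given up to obtain a test whose power can be predicted better.

At a fixed level, any error $r=p^{-\gamma}$ with $1/n<\gamma<1$ can be reached by spending a fraction $(\kappa+o(1))(n-1)/\log(pr)$ of the follow-up sample. Nothing less suffices, even if the test is chosen after seeing the pilot. The constant $\kappa$ solves an extremal problem for functions with a spectral gap, and lies between $4$ and $2\pi^2/3$. Near the parametric rate it equals $2\pi^2/3$, and an optimal test is built from Vaaler's function. For levels $\alpha\to0$ that are at least a power of $1/p$, the price vanishes if and only if $\alpha=p^{-o(1)}$, and we find its exact logarithmic order. In particular, at the Bonferroni level every polynomial improvement on $p^{-1/n}$ costs a fixed fraction of the sample.

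## 1 Introduction

In genomics and imaging, thousands of hypotheses are tested together, and a first experiment is often too small to reveal much. Before paying for a second experiment $n$ times as large, one would like to know how many discoveries it will make. No single effect can be estimated well from the pilot, but the distribution of the effects can be partly learned, and it determines the future positive rate (PR).

Sarkar (2010) used a Fourier method to predict the PR of the two-sided z-test. With no assumption on the effects, the mean squared error is $O(p^{-1/n}/\log^2p)$. This slow rate comes from the jump of the test at its threshold. A different test might be almost as powerful and much easier to forecast.

There is a crude way to exploit this. If the z-test uses only about $1/\gamma$ of the $n$ replicates, its power can be predicted with error $p^{-\gamma}$, but a fixed share of the data is wasted. We call the smallest possible waste the *price of predictability*. It depends on the level of the test as follows.

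- *Fixed level.* The price is of order $1/\log p$ for every $\gamma\in(1/n,1)$, and we identify the constant.
- *Small level.* When $\alpha\to0$ and $\alpha=p^{-o(1)}$, the price still vanishes. A second term appears, exponentially small in $\sqrt{\log p/\log(1/\alpha)}$, and we identify its exponent.
- *Bonferroni level.* When $\alpha$ is a power of $1/p$, the price is bounded away from zero. Wasting data is then optimal up to a constant factor.

Earlier work is reviewed in §2. In §3 we define the price and relate predictability to a gap in the spectrum of the test. The main theorems are in §4, and §5 lists what remains open. The longer proofs are in the appendix.

## 2 Review

Efron (2007) projected power diagnostics to larger samples by empirical Bayes methods. Sarkar (2010), building on Jin (2008), gave the nonparametric predictor mentioned above. Faridani (2024) estimates the same kind of counterfactual power for a collection of published experiments, at a polynomial rate and allowing for publication bias. Brennan, Vinayak and Jamieson (2020) use a pilot to guarantee a number of future discoveries. Polynomial rates for the related problem of partial Gaussian deconvolution appear in Kim and Sen (2026). For linear functionals in general, see Donoho and Liu (1991) and Butucea and Comte (2009).

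In all this work the test, or the functional, is given. To our knowledge, the trade-off between the power of a test and the predictability of that power has not been studied. We measure it by extra sample size, in the spirit of Hodges and Lehmann (1970).

Several of our tools are classical. The predictor is Sarkar's, with a sharp frequency cutoff. Oscillating perturbations are the usual source of lower bounds in deconvolution (Fan, 1991). Bounded functions with a spectral gap were studied by Logan (1965). When the gap is unbounded, our extremal problem becomes one-sided band-limited approximation of $|x|$, which belongs to the Beurling–Selberg theory (Vaaler, 1985; Littmann, 2006). We claim no novelty for that case of Lemma 4.1. The obstruction at small levels is a quantitative form of the principle that fast one-sided decay excludes a spectral gap (see Koosis, 1988).

## 3 Methodology

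### 3.1 Gaussian model and the price

Fix $n>1$. The pilot scores are $X_j\sim N(\mu_j,1)$ and the follow-up scores are $Y_j\sim N(\theta_j,1)$, where $\theta_j=\sqrt n\,\mu_j$ and $1\le j\le p$. All errors are independent. The $\theta_j$ are i.i.d. from an unknown and unrestricted law $G$. We write $\phi$, $\Phi$, $\bar\Phi$ for the standard normal density, distribution function and survival function, and $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$.

A *test* is a measurable function $\psi:\mathbb R\to[0,1]$. It rejects the $j$th null hypothesis with probability $\psi(Y_j)$. Its power function and positive rate are
$$\beta_\psi(\theta)=\int\psi(y)\phi(y-\theta)\,dy,\qquad PR(\psi,G)=\int\beta_\psi\,dG .$$
The z-test of level $\alpha=2\bar\Phi(t)$ is $\psi_*(y)=1\{|y|>t\}$, with power function $\beta_*$.

Fix a target power $b\in(\alpha,1)$, for instance $0.8$, and define $\theta_*>0$ by $\beta_*(\theta_*)=b$. For $d\ge0$ let
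$$\mathcal T(d)=\{\psi:\ \beta_\psi(0)\le\alpha,\ \ \beta_\psi(\theta)\ge b\ \text{ for all }|\theta|\ge\theta_*\sqrt{1+d}\,\}.$$
The z-test would meet the same specification with $n/(1+d)$ replicates. Thus $d$ is the relative increase in sample size.

A *design* consists of a test $\psi_X$ and a prediction $\widehat{PR}$, both of which may depend measurably on the pilot $X$. Its risk is
$$\sup_G E\big[\widehat{PR}-PR(\psi_X,G)\big]^2 .$$
The price of accuracy $r$ is
$$D=\inf\{d\ge0:\ \text{some design with all its tests in }\mathcal T(d)\text{ has risk at most }r\}.\tag{3.1}$$

Limits are taken as $p\to\infty$. Unless stated otherwise, $r=r_p$ satisfies
$$pr\to\infty,\qquad \frac{\log(1/r)}{\log p}\to\gamma\in(1/n,1].\tag{3.2}$$
The letters $c,C$ denote positive constants that do not depend on $p$ and may change from line to line.

### 3.2 A Fourier criterion for predictability

Define two frequencies $A,B>0$ by
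$$A^2=\frac{\log(pr)}{n-1},\qquad B^2=\log\frac1r,\qquad\text{so that}\qquad \frac BA\to\rho=\sqrt{\frac{\gamma(n-1)}{1-\gamma}}\in(1,\infty].\tag{3.3}$$
The pilot estimates frequencies below $A$ accurately enough. The follow-up noise makes frequencies above $B$ negligible. The next two lemmas show that predictability amounts to having almost no spectrum in between.

Suppose $\psi=c_0-\ell$, with $c_0$ constant and $\ell$ even and integrable. We predict by
$$\widehat{PR}=c_0-\frac1p\sum_{j=1}^pf(X_j),\qquad f(x)=\frac1\pi\int_0^A\hat\ell(\omega)e^{(n-1)\omega^2/2}\cos(\omega\sqrt n\,x)\,d\omega.\tag{3.4}$$

**Lemma 3.1** *If $|\hat\ell|\le M$ on $\mathbb R$ and $|\hat\ell|\le Me^{-B^2/2}$ on $(A,B)$, then the risk of (3.4) is at most $CM^2r/A^2$.*

*Proof:* We have
$$c_0-\beta_\psi(\theta)=\frac1\pi\int_0^\infty\hat\ell(\omega)e^{-\omega^2/2}\cos(\omega\theta)\,d\omega,$$
and $E[f(X_j)\mid\theta_j=\theta]$ is the same integral over $(0,A)$. So the bias is at most $CMe^{-B^2/2}/A=CM\sqrt r/A$. Also $|f|\le CMe^{(n-1)A^2/2}/A=CM\sqrt{pr}/A$, which bounds the variance. □

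**Lemma 3.2** *Fix $1<a<a'<\rho$. There is $c>0$ such that the following holds for all large $p$. For every design with risk at most $r$ and every $\theta\in\mathbb R$, the even part $\psi$ of one of the tests of the design satisfies*
$$\Big|\int\psi(y)\phi(y-\theta)e^{i\nu y}\,dy\Big|\le e^{-cA^2},\qquad aA\le\nu\le a'A.\tag{3.5}$$

The proof is in the appendix. Note that taking even parts preserves $\mathcal T(d)$.

As a first consequence, *no nontrivial symmetric rejection region that is fixed as $p$ grows can improve the exponent $1/n$.* Indeed, suppose its indicator $\psi$ had risk at most $p^{-\gamma}$ for all large $p$, with $1/n<\gamma<1$. The intervals in (3.5) cover a half-line, so the Fourier transform of $\psi\phi$ would have Gaussian decay. Then $\psi$ would agree almost everywhere with a continuous function, and so be constant.

## 4 The price of predictability

### 4.1 An extremal problem

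Let $H=1_{(0,\infty)}$. A *profile* is a measurable function $h:\mathbb R\to[0,1]$ whose cost
$$K(h)=2\int|x|\,|H(x)-h(x)|\,dx$$
is finite. It describes a test near its threshold, magnified $A$ times. Put $g=H-h$, so that $xg(x)\ge0$. Away from the origin, the distribution $\hat h$ is the $C^1$ function $1/(i\omega)-\hat g(\omega)$. For $1\le\rho\le\infty$ define
$$\kappa(\rho)=\inf\{K(h):\ \hat h\text{ and its derivative vanish at all real }\omega\in[1,\rho]\}.\tag{4.1}$$
For $\rho>1$ the constraint simply says that the spectrum of $h$ misses $\pm(1,\rho)$.

Vaaler's function is
$$V(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big[\sum_{m\ne0}\frac{\operatorname{sgn}m}{(x-m)^2}+\frac2x\Big],\qquad\text{and we put}\quad h_V(x)=\frac{1+V(x/2\pi)}2 .$$
By Lemma 5 and Theorem 6 of Vaaler (1985), $0\le h_V\le1$, and $h_V'$ is integrable with Fourier transform
$$J(\omega)=\pi\omega(1-|\omega|)\cot\pi\omega+|\omega|\quad(|\omega|<1),\qquad J(\omega)=0\quad(|\omega|\ge1).$$
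Since $V$ is odd, $h_V(x)+h_V(-x)=1$. For $x>0$,
$$1-V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big[\frac1{x^2}+2\sum_{m\ge1}\frac1{(x+m)^2}-\frac2x\Big],$$
so the trapezoid rule gives $H-h_V=O(|x|^{-3})$.

**Lemma 4.1** *The function $\kappa$ is nondecreasing, $4\le\kappa(1)\le\pi^2/2$, and $\kappa(\infty)=K(h_V)=2\pi^2/3$.*

*Proof:* Monotonicity is clear. The constraint in (4.1) gives
$$\int g(x)\sin\omega x\,dx=\frac1\omega,\qquad\int xg(x)\cos\omega x\,dx=-\frac1{\omega^2},\qquad1\le\omega\le\rho.\tag{4.2}$$
The function $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$, so it has the sign of $x$. Hence
$$0\le\int g(x)\,[x(2+\cos x)-3\sin x]\,dx=K(h)-4 .$$
The law with masses $\frac14,\frac12,\frac14$ at $-\pi,0,\pi$ has characteristic function $\cos^2(\pi\omega/2)$. Its distribution function is therefore admissible for $\rho=1$, and it costs $\pi^2/2$.

For an integer $N\le\rho$, integrate $xg(x)$ against the Fejér kernel of degree $N$. By (4.2),
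$$K(h)\ge4\sum_{k=1}^N\Big(1-\frac k{N+1}\Big)\frac1{k^2},$$
and the right side tends to $2\pi^2/3$ as $N\to\infty$. For $h=h_V$ we have $\int g\sin\omega x\,dx=(1-J(\omega))/\omega=\pi^2\omega/3+O(\omega^2)$. Dividing by $\omega$ and letting $\omega\to0$ gives $K(h_V)=2\pi^2/3$. □

**Lemma 4.2** *The function $\kappa$ is continuous on $[1,\infty]$.*

The proof is in the appendix.

### 4.2 The price at a fixed level

**Theorem 4.1** *Fix $0<\alpha<b<1$ and assume (3.2). With $\rho$ as in (3.3),*
$$D=(\kappa(\rho)+o(1))\,\frac{n-1}{\log(pr)} .$$
*In particular, if $r=v_p/p$ with $v_p\to\infty$ and $v_p=p^{o(1)}$, then*
$$D\sim\frac{2\pi^2}{3}\cdot\frac{n-1}{\log v_p}.$$
*The upper bound is attained by the predictor (3.4), with tests that depend neither on the pilot nor on $b$.*

The proof is in the appendix. The constant does not involve $\alpha$ or $b$. We add four remarks.

First, take $r=p^{-\gamma}$. For $\gamma\le1/n$, Sarkar's bound gives $D=0$ for large $p$. For $1/n<\gamma<1$, the limit of $D\log p$ exceeds $4n$. So the normalized price jumps at $\gamma=1/n$, and the exponent $1/n$ cannot be improved by any test with $d=o(1/\log p)$.

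Second, the exact parametric rate $r=O(1/p)$ has a price bounded away from zero. This follows because $D$ is nonincreasing in $r$, and $v_p$ may grow arbitrarily slowly.

Third, $h_V$ is not monotone. Adding independent noise to $Y_j$ before thresholding gives a profile that is a distribution function, and for $\rho=\infty$ the best such profile costs $\pi^2$ (Bohman, 1960). Vaaler's profile saves a third of this.

Fourth, randomization can be avoided if the rejection region may depend on $p$. Cut the line into short cells, shrinking fast enough at infinity, and in each cell reject on a subinterval with the same null probability of rejection. This keeps the level and changes the power function uniformly by as little as we please.

### 4.3 The price at small levels

In multiple testing the level usually decreases with $p$. Below its threshold, a test must then decay roughly like $e^{-t(t-y)}$. This conflicts with the spectral gap.

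**Theorem 4.2** *Fix $b\in(0,1)$ and $r=p^{-\gamma}$ with $1/n<\gamma<1$. Let $\alpha\to0$ with $\log(1/\alpha)=O(\log p)$.*

*(a) If $\log(1/\alpha)=o(\log p)$, then*
$$\log\frac1D\ \sim\ \min\Bigg\{\log\log p,\ \ \pi\sqrt{\frac{(1-\gamma)\log p}{2(n-1)\log(1/\alpha)}}\Bigg\}.$$

*(b) If $\log(1/\alpha)\ge c\log p$, then $0<\liminf D\le\limsup D\le n\gamma-1$.*

*Consequently $D\to0$ if and only if $\alpha=p^{-o(1)}$.*

The proof is in the appendix. The tests in (a) move the threshold by a skewed random amount, supplied by the next lemma. Property (i) preserves the level, and property (ii) creates the gap.

**Lemma 4.3** *Fix $\eta\in(0,1)$. There are $c,C>0$ such that, for every $\lambda\ge1$, some random variable $N$ satisfies*

*(i) $Ee^N=1$;*

*(ii) $|Ee^{i\nu N}|\le\exp\{-c\lambda[\cosh((1-\eta)\pi\nu)-1]\}$ for all real $\nu$;*

*(iii) $Ee^{sN}\le e^{C\lambda}$ for $-c\le s\le1+c$.*

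*Proof:* Let $k(x)=\int e^{-\lambda\cosh v}e^{ixv}dv$, which is real, and let $I(u)=\int e^{-u\cosh v}dv$. For $|\vartheta|<\pi/2$, a shift of contour shows that $k(x)e^{\vartheta x}$ is the Fourier transform of a function of modulus $\exp(-\lambda\cos\vartheta\cosh v)$. Use Plancherel's theorem and the identity $\cosh v+\cosh(v-\nu)=2\cosh(\nu/2)\cosh(v-\nu/2)$. They give
$$\int k^2e^{2\vartheta x}dx=2\pi I(2\lambda\cos\vartheta),\qquad\Big|\int k^2e^{2\vartheta x}e^{i\nu x}dx\Big|\le2\pi I\big(2\lambda\cos\vartheta\cosh(\nu/2)\big).$$
Put $\vartheta_0=(1-\eta)\pi/2$, and let $N/(4\vartheta_0)$ have density proportional to $k^2e^{-2\vartheta_0x}$. Then
$$Ee^{sN}=\frac{I\big(2\lambda\cos((2s-1)\vartheta_0)\big)}{I(2\lambda\cos\vartheta_0)},\qquad|2s-1|\vartheta_0<\pi/2 .$$
This proves (i). It also proves (iii), because $I$ is decreasing and $I(u)\ge2e^{-u\cosh1}$. Finally, (ii) follows from $I(uz)\le e^{-u(z-1)}I(u)$ for $z\ge1$. □

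## 5 Further research

The results are asymptotic and the small parameter is $1/\log(pr)$. They describe what is possible in the limit, and we do not claim a gain at the sizes of present microarrays.

We have no closed form for $\kappa(\rho)$ at finite $\rho$, although Lemma 4.1 confines it to $[4,6.58]$. At the Bonferroni level we have determined the order of the price but not its limit. It would also be useful to know the price when the threshold is chosen from the follow-up data, as in false discovery rate control.

## 6 Appendix

We use the Neyman–Pearson argument in the following form. For $\theta>0$ put
$$q_\theta(y)=\phi(y)e^{-\theta^2/2}\cosh\theta y,\qquad w_\theta(y)=\phi(y)e^{-\theta^2/2}(\cosh\theta y-\cosh\theta t).$$
For even $\psi$ we have $\beta_\psi(\theta)=\int\psi q_\theta$. Since $(\psi_*-\psi)w_\theta\ge0$, every even $\psi\in\mathcal T(d)$ satisfies
$$\int|\psi-\psi_*|\,|w_\theta|\le\beta_*(\theta)-b,\qquad\text{where }\theta=\theta_*\sqrt{1+d}.\tag{6.1}$$
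Direct differentiation gives
$$w_\theta'(t)=tq_\theta(t)+q_\theta'(t)=\tfrac12\theta\beta_*'(\theta).\tag{6.2}$$
If $\alpha\to0$, then $\theta_*-t\to\Phi^{-1}(b)$. So, both for fixed $\alpha$ and for $\alpha\to0$, the derivative $\beta_*'$ is bounded away from zero on $[\theta_*,\theta_*+1]$.

### 6.1 Proof of Theorem 4.1

**Lower bound.** For later use, we prove
$$\liminf A^2D\ge\kappa(\rho)\tag{6.3}$$
both for fixed $\alpha$ and for $\alpha\to0$ with $t=o(A)$.

Suppose that along a subsequence there are designs of risk at most $r$, with tests in $\mathcal T(d)$ and $A^2d\to\kappa_0<\infty$. Put $\theta=\theta_*\sqrt{1+d}$. Then $\theta-\theta_*\to0$. Fix $1<a<a'<\rho$, take $\psi$ from Lemma 3.2, and set $h_p(x)=\psi(t+x/A)$. Along a further subsequence, $h_p$ converges weak-$*$ in $L^\infty$ to a function $h$ with values in $[0,1]$.

By (6.2), the right side of (6.1) is $(1+o(1))w_\theta'(t)d$. Since $t$ and $\theta$ are $o(A)$,
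$$w_\theta(t+x/A)=(1+o(1))\,w_\theta'(t)\,x/A$$
uniformly for bounded $x$. Keep in (6.1) only the points within $R/A$ of $t$ or $-t$. This gives
$$2\int_{-R}^Rx\,(H-h_p)\,dx\le(1+o(1))A^2d .$$
Letting $p\to\infty$ and then $R\to\infty$, we get $K(h)\le\kappa_0$.

Next let $u(x)=\int\chi(s)e^{isx}ds$, with $\chi$ smooth and compactly supported in $(a,a')$. By (3.5),
$$\Big|\int h_p(x)\,\phi(t-\theta+x/A)\,u(x)\,dx\Big|\le A\|\chi\|_1e^{-cA^2}\to0 .$$
The factor $\phi(t-\theta+x/A)$ converges boundedly to a positive constant, so $\int hu=0$. Thus the spectrum of the real function $h$ misses $\pm(a,a')$. Applying (4.1) to $h(x/a)$ gives $\kappa(a'/a)\le a^2\kappa_0$. Now let $a\downarrow1$ and $a'\uparrow\rho$, and use Lemma 4.2.

**Upper bound.** If $\rho<\infty$, fix $\rho'>\rho$ and then $\eta>0$ with $(1-\eta)\rho'-\eta>\rho$. If $\rho=\infty$, take $\rho'=\infty$ and any $\eta\in(0,1)$. Let $h$ be admissible in (4.1) for $\rho'$. Replacing $h(x)$ by $[h(x)+1-h(-x)]/2$ preserves admissibility and cost, so we may assume that $g=H-h$ is odd.

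Put $S=(1-\eta)A$ and $m(y)=h_V(\eta Ay)$. For $s\in[t/2,2t]$ define
$$\psi_s(y)=m(y)\,h\big(S(y-s)\big)+m(-y)\,h\big(S(-y-s)\big).$$
This is an even test, because $m(y)+m(-y)=1$. The spectrum of $m$ lies in $[-\eta A,\eta A]$. Hence the spectrum of $\psi_s$ misses $(S+\eta A,\ \rho'S-\eta A)$, which contains $(A,B)$ for large $p$.

Since $K(h)<\infty$ and $H-h_V=O(|x|^{-3})$,
$$\int_{-\infty}^{s/2}h\big(S(y-s)\big)\,dy=o(A^{-2}),\qquad\int_{s/2}^\infty m(-y)\,dy=O(A^{-3}).$$
So $\psi_s$ differs from $h(S(y-s))$ by $o(A^{-2})$ in $L^1(0,\infty)$. In particular $\|1-\psi_s\|_1=O(1)$, and Lemma 3.1 gives risk $o(r)$.

Put $\delta=K(h)/S^2$. We have $\int g=0$ and $2\int xg=K(h)$. Taylor expansion and dominated convergence therefore give, uniformly in $s$ and $\theta\ge0$,
$$\beta_{\psi_s}(\theta)=2\int_s^\infty q_\theta\,dy-\delta\,q_\theta'(s)+o(\delta).$$
Taking $\theta=0$, we see that the level equals $\alpha$ for some $s=t+t\delta/2+o(\delta)$. For this $s$, (6.2) gives, uniformly in $\theta$,
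$$\beta_{\psi_s}(\theta)=\beta_*(\theta)-\tfrac12\delta\,\theta\beta_*'(\theta)+o(\delta)=\beta_*\big(\theta/\sqrt{1+\delta}\big)+o(\delta).$$
As $\beta_*$ increases in $|\theta|$ and $\beta_*'(\theta_*)>0$, it follows that $\psi_s\in\mathcal T((1+o(1))\delta)$. Hence $\limsup A^2D\le K(h)/(1-\eta)^2$. Minimize over $h$, let $\eta\to0$ and $\rho'\to\rho$, and use Lemma 4.2. □

### 6.2 Proof of Theorem 4.2

Here $t^2\sim2\log(1/\alpha)$, $t\to\infty$, $t=O(A)$ and $B=\rho A$. Part (a) is the assertion that, when $t=o(A)$,
$$\log(1/D)\sim\min\{2\log A,\ \pi A/t\}.\tag{6.4}$$

**Lower bounds.** Consider a design of risk at most $r$ with tests in $\mathcal T(d)$. We may assume $d\le1$. Put $\theta=\theta_*\sqrt{1+d}$, so that $t-C\le\theta\le2t$. Fix $1<a<a'<\rho$ and take $\psi$ from Lemma 3.2. Define
$$v=\theta d+2/\theta,\qquad u=\min(v,1),$$
$$F(\zeta)=\int\psi(y)\phi(y-\theta)e^{i\zeta(y-t)}dy,\qquad Q(\zeta)=\frac{1-i\zeta}{1-iu\zeta}\,F(\zeta).$$
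In the strip $0\le\operatorname{Im}\zeta\le\theta$ the fraction has modulus at most $1/u$, and $Q$ is analytic and bounded. We estimate $Q$ on both edges and at one interior point.

*Lower edge.* If $\big||y|-t\big|\ge1/\theta$, then $|w_\theta(y)|\ge c\,q_\theta(y)$. Also $\beta_*(\theta)-b\le\theta-\theta_*\le\theta d$. So (6.1) and symmetry give
$$\int|\psi-\psi_*|(y)\,\phi(y-\theta)\,dy\le Cu.\tag{6.5}$$
The function $\psi_*(y)\phi(y-\theta)$ has total variation at most $C$. Hence $|F(\nu)|\le C/(1+|\nu|)+Cu$ for real $\nu$, and $|Q(\nu)|\le C$.

*Upper edge.* We have $\phi(y-\theta)e^{-\theta(y-t)}=\phi(y)e^{\theta t-\theta^2/2}\le\phi(y)e^{t^2/2}$. So $|F(\nu+i\theta)|\le\alpha e^{t^2/2}\le1/t$. Since $u\ge2/\theta\ge1/t$, we get $|Q(\nu+i\theta)|\le1$.

*The point $i/v$.* Let $M\ge1$ be a large constant. If $Mv\le1$, then $|\theta-t|\le C$, so $\phi(y-\theta)\ge c$ on $[t,t+1]$. By (6.5),
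$$F(i/v)\ge e^{-M}\int_t^{t+Mv}\psi(y)\phi(y-\theta)\,dy\ge e^{-M}(cM-C)\,v\ge e^{-M}u .$$
If $Mv>1$, choose $z$ with $\bar\Phi(z)=b/2$. Since $\beta_\psi(\theta)\ge b$ and $\theta-t\le C+v$,
$$F(i/v)\ge\tfrac b2\,e^{-(\theta+z-t)/v}\ge c .$$
The fraction in $Q(i/v)$ is at least $1/(2u)$. So in both cases $|Q(i/v)|\ge c$.

Put $\sigma=1/v\le\theta/2$. On the lower edge, the harmonic measure of the strip seen from $i\sigma$ has density
$$\frac1{2\theta}\cdot\frac{\sin(\pi\sigma/\theta)}{\cosh(\pi\nu/\theta)-\cos(\pi\sigma/\theta)}\ \ge\ \frac{\sigma}{\theta^2}\,e^{-\pi|\nu|/\theta}.$$
The interval $[aA,a'A]$ has length at least $c\theta$, so its harmonic measure is at least $c(v\theta)^{-1}e^{-\pi aA/\theta}$. On this interval $\log|Q|\le-cA^2$, by (3.5). Since $\log|Q|$ is subharmonic, the three estimates above give
$$A^2e^{-\pi aA/\theta}\le Cv\theta=C(\theta^2d+2).$$
As $\theta\le CA$, we conclude that
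$$e^{-\pi aA/\theta}\le C(d+A^{-2}).\tag{6.6}$$

If $t\ge cA$, then (6.6) bounds $d$ away from zero, as claimed in (b). If $t=o(A)$, then $d\ge cA^{-2}$ by (6.3), and (6.6) also gives $d\ge c\,e^{-\pi aA/(t-C)}$. Since $a>1$ is arbitrary, this is the lower bound on $D$ required in (6.4).

**Upper bound in (a).** Fix $\eta\in(0,1/2)$ and put
$$T_0=\frac{\phi(t)}{\bar\Phi(t)}\sim t,\qquad T=\max\Big(T_0,\frac A{\log^2A}\Big),\qquad\lambda=1+C_1A^2e^{-(1-\eta)\pi A/T}.$$
Then $A/T\to\infty$ and $\lambda/T^2\to0$. Take $N$ from Lemma 4.3, write $\Lambda(s)=\log Ee^{sN}$, and set
$$U=N/T-\Lambda(T_0/T)/T_0 .$$
Then $Ee^{T_0U}=1$. If the constant $C_1$ is large enough, (ii) gives $|Ee^{i\omega U}|\le e^{-B^2/2}$ for $|\omega|\ge A$. Define
$$\psi(y)=c_0\,[P(y+U>t)+P(-y+U>t)],\qquad c_0=\frac1{1+P(U>t)} .$$
One of $y$ and $-y$ is nonpositive, so $0\le\psi\le1$. The power function is
$$\beta_\psi(\theta)=c_0\,E\big[\bar\Phi(t-\theta-U)+\bar\Phi(t+\theta-U)\big].\tag{6.7}$$
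By log-concavity, $\bar\Phi(t-U)\le\bar\Phi(t)e^{T_0U}$, so the level is at most $\alpha$. We claim that $\psi\in\mathcal T(C\lambda/T^2)$.

*Case $T=T_0$.* Here $U=N/T$ by (i). Property (iii) and Jensen's inequality give $E|U|\le C\lambda/t$, and Markov's inequality gives $P(U>t)\le e^{-t^2}$. By (6.7), $\beta_\psi\ge\beta_*-C\lambda/t$ everywhere. If $\lambda/t$ is below a small constant, it follows that $\beta_\psi(\theta)\ge b$ for $|\theta|\ge\theta_*+C\lambda/t$. Otherwise the same conclusion follows from
$$\beta_\psi(\theta)\ge c_0\Big(1-\frac{1+E|U|}{|\theta|-t}\Big),\qquad|\theta|>t .$$
Since $\theta_*\sim t$, the claim holds.

*Case $T>T_0$.* Here $\lambda\le2$ for large $p$. By (iii), $EN^2\le C$ and $\Lambda''\le C$ on $[0,1]$. So $\Lambda(s)=sEN+O(s^2)$ on $[0,1]$, and
$$U=\frac{N+O(1)}T,\qquad EU=O(t/T^2),\qquad EU^2=O(T^{-2}),\qquad P(U>t)\le Ce^{-Tt}.$$
A second-order expansion of (6.7) gives $\beta_\psi\ge\beta_*-Ct/T^2$, and $t/T^2\to0$. Hence $\beta_\psi(\theta)\ge b$ for $|\theta|\ge\theta_*+Ct/T^2$, which is again the claim.

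It remains to bound the risk. The function $\ell=c_0-\psi$ satisfies
$$\|\ell\|_1\le2E|t-U|=O(t),\qquad\hat\ell(\omega)=\frac{2c_0}{\omega}\,E\sin\big(\omega(t-U)\big).$$
So Lemma 3.1 applies with $M=O(t)=o(A)$, and the risk is $o(r)$. Therefore, for large $p$,
$$D\le\frac{C\lambda}{T^2}\le\frac{C\log^4A}{A^2}+e^{-(1-2\eta)\pi A/t}.$$
Letting $\eta\to0$ completes the proof of (6.4).

**Upper bound in (b).** Fix $d\in(n\gamma-1,\,n-1)$. With $Z\sim N(0,1)$, let $\psi(y)=P(|y+\sqrt d\,Z|>t\sqrt{1+d})$. This test has power $\beta_*(\theta/\sqrt{1+d})$, so it lies in $\mathcal T(d)$. For $\ell=1-\psi$ we have $|\hat\ell(\omega)|\le Cte^{-d\omega^2/2}$. Use (3.4) with cutoff $\sqrt{(\log p)/n}$ in place of $A$. The calculation in Lemma 3.1 bounds both the squared bias and the variance by $p^{-(1+d)/n+o(1)}=o(r)$. Hence $\limsup D\le d$.

The last assertion of the theorem follows from (a) and (b), whose proofs apply along subsequences. □

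### 6.3 Proof of Lemma 3.2

Choose $1<a_0<a$ and $a'<a_1<\rho$. For $W^2\ge3$ put $\tau_m=W^2/(W^2+m)$. Fix $W$ large and then $c_1\in(0,1)$ small, so that
$$a_1^2/\tau_1+4c_1<\rho^2,\qquad(n\tau_n-\tau_1)a_0^2\ge n-1+6c_1 .$$
For $\nu\in[a_0A,a_1A]$ put $\omega=\nu/\tau_1$ and $\epsilon=\sqrt r\,\exp(\tau_1\omega^2/2+2c_1A^2)$. By (3.3), uniformly in $\nu$,
$$\epsilon\to0,\qquad p\,\epsilon^2e^{-n\tau_n\omega^2}\le e^{-2c_1A^2}.\tag{6.8}$$

Let $G_0=N(\theta,W^2)$. For $s\in\{0,\pi/2\}$, let $G_1$ have density $[1+\epsilon\cos(\omega(u-\theta)+s)]/z$ with respect to $G_0$. The normalizing constant satisfies $|z-1|\le\epsilon e^{-W^2\omega^2/2}$.

Suppose an effect drawn from $G_0$ is observed as $y$, with noise $N(0,m)$. Its conditional law is $N(\theta+\tau_m(y-\theta),\,m\tau_m)$. Hence the likelihood ratio of $y$ under $G_1$ against $G_0$ is
$$z^{-1}\big[1+\epsilon e^{-m\tau_m\omega^2/2}\cos(\tau_m\omega(y-\theta)+s)\big].\tag{6.9}$$
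The pilot observation $\sqrt nX_j$ has $m=n$. Since $W^2\ge n\tau_n$, its likelihood ratio is within $C\epsilon e^{-n\tau_n\omega^2/2}$ of $1$. By (6.8) and the product formula for $\chi^2$ divergence, the two laws of the whole pilot are within $Ce^{-c_1A^2}$ in total variation.

Let $\tilde G_i$ be $G_i$ symmetrized about zero. This amounts to giving each observation an independent random sign, so the same bound holds for $\tilde G_0$ and $\tilde G_1$.

Let $\phi_W$ be the density of $N(0,W^2+1)$, let $\psi^e_X$ be the even part of $\psi_X$, and put
$$F_X(\nu)=\int\psi_X^e(\theta+y)\,\phi_W(y)\,e^{i\nu y}dy .$$
We have $PR(\psi_X,\tilde G_i)=PR(\psi_X^e,G_i)$. So (6.9) with $m=1$ gives
$$PR(\psi_X,\tilde G_1)-PR(\psi_X,\tilde G_0)=z^{-1}\sqrt r\,e^{2c_1A^2}\big[\operatorname{Re}\big(e^{is}F_X(\nu)\big)+O(e^{-A^2})\big].\tag{6.10}$$

By Markov's inequality, the event $|\widehat{PR}-PR(\psi_X,\tilde G_i)|\le\sqrt r\,e^{c_1A^2}$ has probability at least $1-e^{-2c_1A^2}$ under $\tilde G_i$. By the total variation bound, both events hold with probability at least $1-Ce^{-c_1A^2}$ under $\tilde G_0$. When they do, (6.10) gives $|\operatorname{Re}(e^{is}F_X(\nu))|\le Ce^{-c_1A^2}$. Using both values of $s$, and $|F_X|\le1$, we obtain
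$$E_{\tilde G_0}|F_X(\nu)|\le Ce^{-c_1A^2}.$$
The law $\tilde G_0$ does not depend on $\nu$. By Fubini's theorem, some pilot value $x$ therefore satisfies
$$\int_{a_0A}^{a_1A}|F_x(\nu)|\,d\nu\le CAe^{-c_1A^2}.$$

Finally, $\phi/\phi_W$ is a fixed decaying Gaussian function. So, up to a factor of modulus one, the integral in (3.5) with $\psi=\psi_x^e$ is the convolution of $F_x$ with a fixed Gaussian function. At a point of $[aA,a'A]$, frequencies in $[a_0A,a_1A]$ contribute at most $CAe^{-c_1A^2}$. The other frequencies are at distance at least $cA$, and contribute at most $Ce^{-cA^2}$. No constant depends on $\theta$ or on the design. □

### 6.4 Proof of Lemma 4.2

**Left continuity.** Let $\rho_j\uparrow\rho\in(1,\infty]$, and take nearly optimal profiles $h_j$ for $\rho_j$. Let $h$ be a weak-$*$ subsequential limit. Its spectrum misses $\pm(1,\rho)$. The integrals $\int_{-R}^Rx(H-h_j)\,dx$ converge for every $R$, so $K(h)\le\lim\kappa(\rho_j)$. With monotonicity, this gives $\kappa(\rho_j)\to\kappa(\rho)$.

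**Right continuity.** Let $h$ be admissible for $\rho\in[1,\infty)$. We remove its spectrum near $\pm\rho$ by the Wiener–Ditkin argument (see Reiter and Stegeman, 2000), and then restore the range $[0,1]$.

Write $\|f\|_*=\int(1+|x|)|f(x)|\,dx$. Put $h_1(x)=h_V(x/4)$ and $f=h-h_1$. Then $\|f\|_*<\infty$, and $\hat f$ has a double zero at $\rho$. Let $\chi$ be a real even Schwartz function, with $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. For $\delta<1/4$, let $e_\delta$ be the convolution of $h$ with $2\delta\chi(\delta x)\cos\rho x$. The spectrum of $h-e_\delta$ misses $\pm(1,\rho+\delta)$.

The function $h_1$ contributes nothing to this convolution. Using the double zero,
$$|e_\delta(x)|\le2\delta\int|f(y)|\,\big|\chi(\delta x-\delta y)-\chi(\delta x)+\delta y\,\chi'(\delta x)\big|\,dy .$$
Integrate against $1+|x|$, using Taylor's formula when $\delta|y|\le1$ and the triangle inequality otherwise. This gives
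$$\|e_\delta\|_*\le C\int|f(y)|\,|y|\min(\delta|y|,1)\,dy\to0\qquad(\delta\to0).$$

The spectrum of $e_\delta$ stays in a fixed bounded set, so $e_\delta=e_\delta*j$ for a fixed Schwartz function $j$. With $\operatorname{sinc}x=\sin x/x$ and $C$ large, the function
$$j_1(x)=C\,[\operatorname{sinc}^4(x/16)+\operatorname{sinc}^4(x/16+1)]$$
dominates $|j|$ and has spectrum in $[-\frac14,\frac14]$. Put $v=|e_\delta|*j_1$ and $\epsilon=2\|v\|_\infty$. Then $v\ge|e_\delta|$, and both $\epsilon$ and $\|v\|_*$ tend to zero. For small $\delta$ define
$$h_\delta=(1-\epsilon)(h-e_\delta)+(\epsilon-2v)h_1+v .$$
We have $h_\delta\ge v-|e_\delta|\ge0$ and $h_\delta\le1+|e_\delta|-v\le1$. The last two terms have spectrum in $[-\frac12,\frac12]$, so $h_\delta$ is admissible for $\rho+\delta$. Moreover,
$$h_\delta-h=-\epsilon f-(1-\epsilon)e_\delta+v(1-2h_1)$$
tends to zero in $\|\cdot\|_*$. Hence $\limsup_{\delta\downarrow0}\kappa(\rho+\delta)\le K(h)$. Taking the infimum over $h$ finishes the proof. □
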